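# A Short Derivation of the Asymptotic Expansions for the Moments of the Maximum Queue Length During a Busy Period

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $L$ be the largest number of customers present during a busy period of an $M/M/1$ queue with traffic intensity $\lambda<1$. Eschenfeldt, Gross and Pippenger showed that, as $\lambda\to1$, ${\rm Ex}[L]\sim\log\bigl(1/(1-\lambda)\bigr)$ and ${\rm Ex}[L^k]\sim k!\,\zeta(k)/(1-\lambda)^{k-1}$ for each integer $k\ge2$, and that these moments have expansions with error $O\bigl((1-\lambda)^N\bigr)$ for every $N$. We give a short proof. Euler's beta integral expresses each moment exactly as the average of an elementary function of one complex random variable, whose distribution does not depend on $\lambda$. Averaging the power series of that function gives the whole expansion. Neither the Euler–Maclaurin formula nor Mellin inversion is needed.

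**Keywords:** Queueing theory, Lambert series, asymptotic expansions, logistic distribution.

**Subject Classification:** 60K25, 41A60.

## 1. Introduction

Consider an $M/M/1$ queue whose arrival rate is $\lambda$ times its service rate, where $0<\lambda<1$. Let $L$ be the largest number of customers present, including the one in service, during a busy period. We write
$$\varepsilon=1-\lambda,\qquad h=\log\frac1\lambda,$$
so that $h\sim\varepsilon\to0$ in the heavy-traffic limit $\lambda\to1$. The distribution of $L$ is classical (see Cohen [C, pp. 191–193]): for $m\ge1$,
$$\Pr[L\ge m]=\frac{e^h-1}{e^{mh}-1}.\tag{1.1}$$
Our goal is a simple proof of the following result of Eschenfeldt, Gross and Pippenger [E2].

*Theorem:* Let $k\ge1$ be an integer. There are constants $a_{k,n}$ and $c_n$ such that, for each fixed integer $N\ge1$, as $\lambda\to1$ from below,
$${\rm Ex}[L^k]=\sum_{1-k\le n<N}a_{k,n}\,\varepsilon^n+(-1)^{k-1}\Bigl(\log\frac1\varepsilon\Bigr)\sum_{0\le n\le N}c_n\,\varepsilon^n+O(\varepsilon^N).\tag{1.2}$$
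Here $c_0=1$, $a_{1,0}$ is Euler's constant $\gamma$, and $a_{k,1-k}=k!\,\zeta(k)$ for $k\ge2$. In particular,
$${\rm Ex}[L]\sim\log\frac1{1-\lambda},\qquad{\rm Ex}[L^k]\sim\frac{k!\,\zeta(k)}{(1-\lambda)^{k-1}}\quad(k\ge2).$$

The proof determines all the coefficients. It begins with the reduction used in [E2]. Since $L^k=\sum_{1\le m\le L}\bigl(m^k-(m-1)^k\bigr)$, formula (1.1) and the binomial theorem give
$${\rm Ex}[L^k]=(e^h-1)\sum_{0\le j<k}(-1)^{k-1-j}\binom kj S_j,\qquad\text{where}\quad S_j=\sum_{m\ge1}\frac{m^j}{e^{mh}-1}.\tag{1.3}$$

There are two standard ways to expand the Lambert series $S_j$. The one taken in [E2], following Zagier [Z] and Egger and Steiner [E1], is the Euler–Maclaurin formula with remainder. It requires the integrability on a half-line of the derivatives of all orders of the summand, and for $j=0$ the summand must first be modified to remove a pole. The other is Mellin inversion (see Flajolet, Gourdon and Dumas [F], or Titchmarsh [T1, Theorem 7.15] for Wigert's expansion of $S_0$). It requires the analytic continuation of the zeta function, its values at the negative integers, and growth estimates to justify moving a contour.

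We shall instead write $x/(e^x-1)$ as the average of an exponential $e^{-xZ}$. This removes the denominators from $S_j$, after which the sum over $m$ can be done in closed form. For example,
$${\rm Ex}[L]=\frac{e^h-1}{h}\;{\rm Ex}\Bigl[\log\frac1{1-e^{-hZ}}\Bigr].\tag{1.4}$$
It then remains only to expand an elementary function about the origin. One estimate, involving no derivatives, bounds the error for every $j\ge0$ and to every order. The only facts we quote are a few classical definite integrals, stated where they are used.

The random variable $Z$ is not new. It is the probabilistic form of the Bernoulli umbra, as described by Dixit, Moll and Vignat [D, Theorems 2.3 and 2.5]. The formula for its positive moments goes back to Touchard [T2], and that for its negative moments to Jensen (see Johansson and Blagouchine [J, Theorem 1]). Its density is also a kernel in the summation formulas of Abel–Plana type treated by Lindelöf [L], though we shall not need those formulas. The argument closest to ours is that of Banerjee and Wilkerson [B, Lemma 2.1 and Theorem 2.2]. They apply the formal differential operator $D/(e^D-1)$ term by term to the series for a polylogarithm, which produces the coefficients but no bound on the error. Our contribution is to use the average over $Z$ in place of that operator, so that the error can be bounded in a few lines.

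In Section 2 we shall verify (1.1) and introduce $Z$. In Section 3 we shall derive the exact formula, and in Section 4 we shall expand it to prove the theorem.

## 2. The Distribution

We first recall the gambler's-ruin argument for (1.1). During a busy period the number of customers starts at $1$, and each change is an increase with probability $\lambda/(1+\lambda)$ and a decrease otherwise. Let $p_r$ be the probability of reaching $m$ before $0$, starting from $r$. Then $p_0=0$, $p_m=1$, and $(1+\lambda)p_r=\lambda p_{r+1}+p_{r-1}$ for $0<r<m$. Thus $p_{r+1}-p_r=e^{rh}p_1$. Summing over $0\le r<m$ gives $1=p_1(e^{mh}-1)/(e^h-1)$, which is (1.1).

Now let $U$ be uniformly distributed on $(0,1)$, and define
$$Z=\frac12+\frac{i}{2\pi}\log\frac U{1-U}.$$
The real part of $Z$ is always $1/2$, so $|Z|\ge1/2$. Since $e^{|Z|}\le e^{1/2}\bigl(U(1-U)\bigr)^{-1/(2\pi)}$, we have ${\rm Ex}[e^{|Z|}]<\infty$. In particular, all moments of $|Z|$ are finite.

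Euler's beta integral and reflection formula (see Whittaker and Watson [W, §§12.41, 12.14]) give
$$\int_0^1u^{-v}(1-u)^v\,du=\Gamma(1-v)\,\Gamma(1+v)=\frac{\pi v}{\sin\pi v}\qquad(|{\rm Re}\,v|<1).$$
Taking $v=ix/(2\pi)$ with $x$ real, we obtain
$${\rm Ex}[e^{-xZ}]=e^{-x/2}\,\frac{x/2}{\sinh(x/2)}=\frac x{e^x-1}.\tag{2.1}$$

## 3. An Exact Formula for the Moments

For integers $j\ge0$ and ${\rm Re}\,z>0$, let
$$F_j(z)=\sum_{m\ge1}m^{j-1}e^{-mz}=\Bigl(-\frac d{dz}\Bigr)^j\log\frac1{1-e^{-z}}.$$
(All logarithms take their principal values.) Setting $x=mh$ in (2.1) yields
$$hS_j=\sum_{m\ge1}m^{j-1}\,{\rm Ex}[e^{-mhZ}]={\rm Ex}[F_j(hZ)],\tag{3.1}$$
where the sum and the expectation may be interchanged because $|e^{-mhZ}|=e^{-mh/2}$. Together with (1.3), this is an exact formula for every moment of $L$. The case $k=1$ is (1.4).

To expand (3.1) we shall need the averages of the powers and of the logarithm of $Z$, all of which follow from (2.1). Define the Bernoulli numbers by $x/(e^x-1)=\sum_{n\ge0}B_nx^n/n!$ for $|x|<2\pi$. Since ${\rm Ex}[e^{|Z|}]<\infty$, we may compare coefficients in (2.1) to get
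$${\rm Ex}[Z^n]=(-1)^nB_n\qquad(n\ge0).\tag{3.2}$$
Next, for ${\rm Re}\,z>0$ and $j\ge1$, we have
$$\frac{(j-1)!}{z^j}=\int_0^\infty x^{j-1}e^{-xz}\,dx,\qquad\log\frac1z=\int_0^\infty\frac{e^{-xz}-e^{-x}}x\,dx.$$
We set $z=Z$ and average. Fubini's theorem applies because $|e^{-xZ}|=e^{-x/2}$ and $|e^{-xZ}-e^{-x}|\le x\,|Z-1|\,e^{-x/2}$. By (2.1), the results are the classical integrals for $\zeta(j+1)$ and $\gamma$ (see [W, pp. 266, 246]):
$${\rm Ex}\Bigl[\frac{(j-1)!}{Z^j}\Bigr]=\int_0^\infty\frac{x^j\,dx}{e^x-1}=j!\,\zeta(j+1),\tag{3.3}$$
$${\rm Ex}\Bigl[\log\frac1Z\Bigr]=\int_0^\infty\Bigl(\frac1{e^x-1}-\frac{e^{-x}}x\Bigr)dx=\gamma.\tag{3.4}$$

## 4. The Complete Asymptotic Expansions

We begin with the series for $F_j$ at the origin. Put $b_0=0$ and $b_n=B_n/n$ for $n\ge1$. We have $-F_0'(z)=1/(e^z-1)=\sum_{n\ge0}B_nz^{n-1}/n!$, and $F_0(z)-\log(1/z)\to0$ as $z\to0^+$. Integrating, and then applying $(-d/dz)^j$, gives
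$$F_j(z)=P_j(z)-(-1)^j\sum_{n\ge0}b_{n+j}\frac{z^n}{n!}\qquad({\rm Re}\,z>0,\ |z|<2\pi),\tag{4.1}$$
where $P_0(z)=\log(1/z)$ and $P_j(z)=(j-1)!/z^j$ for $j\ge1$. By (3.3) and (3.4), the average $A_j(h)={\rm Ex}[P_j(hZ)]$ is given by
$$A_0(h)=\log\frac1h+\gamma,\qquad A_j(h)=\frac{j!\,\zeta(j+1)}{h^j}\quad(j\ge1).$$
We now show that averaging the rest of (4.1) term by term gives an asymptotic expansion.

*Proposition:* For fixed integers $j\ge0$ and $N\ge1$, and for $0<h\le1$,
$$hS_j=A_j(h)-\sum_{0\le n<N}(-1)^{n+j}\,b_{n+j}\,B_n\frac{h^n}{n!}+O(h^N).\tag{4.2}$$

*Proof:* For ${\rm Re}\,z>0$, let
$$R(z)=F_j(z)-P_j(z)+(-1)^j\sum_{0\le n<N}b_{n+j}\frac{z^n}{n!}.$$
By (3.1) and (3.2), the error in (4.2) is exactly ${\rm Ex}[R(hZ)]$. Since the moments of $|Z|$ are finite, it suffices to show that
$$R(hZ)=O\bigl(|hZ|^N\,|Z|^{j+1}\bigr),\tag{4.3}$$
with a constant depending only on $j$ and $N$.

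If $|hZ|\le1$, then $R(hZ)=O(|hZ|^N)$ by (4.1), and (4.3) follows because $|Z|\ge1/2$.

If $|hZ|>1$, then $P_j(hZ)$ and the finite sum are each $O(|hZ|^N)$. For the remaining term we use in turn ${\rm Re}\,Z=1/2$, then (4.1) at $z=h/2$, and then $1/h<|Z|$:
$$|F_j(hZ)|\le F_j(h/2)=O(h^{-j-1})=O(|Z|^{j+1}).$$
Both factors on the right-hand side of (4.3) exceed $1$ in this case, so (4.3) holds again. ∎

To prove the theorem, we substitute (4.2) into (1.3) and change the variable from $h$ to $\varepsilon$. The function
$$w=\frac\varepsilon h=\frac{-\varepsilon}{\log(1-\varepsilon)}=1-\frac\varepsilon2-\frac{\varepsilon^2}{12}-\cdots$$
is analytic and equal to $1$ at $\varepsilon=0$. In terms of $w$, the result of the substitution is
$$\begin{aligned}
{\rm Ex}[L^k]=\frac{(-1)^{k-1}w}{1-\varepsilon}\Biggl(&\log\frac1\varepsilon+\log w+\gamma+\sum_{1\le j<k}\binom kj\,j!\,\zeta(j+1)\Bigl(-\frac w\varepsilon\Bigr)^j\\
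&-\sum_{0\le n<N}\frac{B_n}{n!}\Bigl(-\frac\varepsilon w\Bigr)^n\sum_{0\le j<k}\binom kj\,b_{n+j}\Biggr)+O(\varepsilon^N).
\end{aligned}\tag{4.4}$$
The multiplier of $(-1)^{k-1}\log(1/\varepsilon)$ is the convergent series
$$\frac w{1-\varepsilon}=\sum_{n\ge0}c_n\varepsilon^n=1+\frac\varepsilon2+\frac{5\varepsilon^2}{12}+\cdots.$$
The other explicit terms form a convergent Laurent series in $\varepsilon$ with a pole of order at most $k-1$. Its coefficients $a_{k,n}$ with $n<N$ do not change when $N$ is increased. Truncating the two series gives (1.2). The lowest term of the Laurent series is $\gamma$ if $k=1$. If $k\ge2$, it comes from $j=k-1$ and equals $k!\,\zeta(k)\,\varepsilon^{1-k}$. This completes the proof of the theorem.

As examples, take $k=1$ and $k=2$ in (4.4), with $N=1$. Since $b_1=-1/2$ and $w^2/(1-\varepsilon)=1+O(\varepsilon^2)$, we obtain
$${\rm Ex}[L]=\log\frac1\varepsilon+\gamma+O\Bigl(\varepsilon\log\frac1\varepsilon\Bigr),$$
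$${\rm Ex}[L^2]=\frac{\pi^2}{3\varepsilon}-\log\frac1\varepsilon-(1+\gamma)+O\Bigl(\varepsilon\log\frac1\varepsilon\Bigr),$$
and hence
$${\rm Var}[L]=\frac{\pi^2}{3\varepsilon}-\log^2\frac1\varepsilon-(1+2\gamma)\log\frac1\varepsilon-(1+\gamma+\gamma^2)+O\Bigl(\varepsilon\log^2\frac1\varepsilon\Bigr).$$

The last two formulas correct slips in the corresponding displays at the end of Section 4 of [E2]. The general expansions in that paper agree with ours. Its equation (4.2) is our proposition for $j\ge1$. Its equation (4.4) is our proposition for $j=0$, rewritten using $\log(1/h)=\log(1/\varepsilon)+\sum_{n\ge1}b_nh^n/n!$, which is our (4.1) at $z=h$.
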